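Claude

*Autonomous unpublished manuscript*

Article

# The Worst-Case Error of the Saddle Point Free Energy for Multi-Assignment Problems

**Abstract:** In a multi-assignment problem, $k$ task–agent pairs are selected so that the load of every task and every agent lies in a prescribed interval. Koehl and Orland approximate the free energy of this problem by a saddle point. We determine how wrong this approximation can be. For all costs and temperatures, the error in the logarithm of the partition function is at most $\Lambda+1+\ln(k+1)$, where $\Lambda$ is explicit and depends only on the constraints. If the largest allowed loads $p$ and $q$ satisfy $pq\le k$, we construct costs that reach this bound to within $pq+O(\ln(k+1))$. For bounded loads and large $k$, the worst case is therefore known asymptotically, including its constant. The main step is a lower bound: up to a factor $e(k+1)$, the partition function is at least its Bethe approximation. This extends inequalities of Schrijver and Gurvits to arbitrary load intervals, for which the usual real stability hypothesis fails. We also prove that the Bethe approximation underestimates the logarithm of the partition function by at most one unit per task or agent, whatever the loads. The error of the saddle point admits no such bound.

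**Keywords:** assignment problems; saddle point approximation; Bethe free energy; lower bounds

## 1. Introduction

A multi-assignment problem asks for a cheapest set of $k$ pairs between $N_1$ tasks and $N_2$ agents. The number of pairs containing a given task or agent, which we call its *load*, must lie between given limits. Koehl and Orland [1] place a Gibbs distribution on the feasible assignments and replace its free energy with the extremum of a concave function of $N_1+N_2+1$ variables. They prove that this mean field free energy tends to the optimal cost at zero temperature.

Its accuracy at positive temperature is a separate question. Let $\mathcal E$ be the amount by which the saddle point overestimates the logarithm of the partition function. Theorem 3 of [1] implies $\mathcal E=O(N_1N_2)$. Proposition 1 of [1] identifies the saddle point matrix with the Gibbs mean, which would make $\mathcal E$ independent of the costs, but this identification is only approximate (Section 6). We ask for the best bound on $\mathcal E$ that holds for all costs.

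Much is known when every load is fixed. Barvinok [2] proved a bound of order $(N_1+N_2)\ln(N_1N_2)$, and Gurvits [3] reduced it to one explicit binomial term per row and column. For loads at most one, sharp lower bounds on the partition function are given by Schrijver's inequality [4] and its Bethe forms, due to Gurvits [5], Csikvári [6], and Lelarge [7]. Anari and Oveis Gharan [8] and Straszak and Vishnoi [9] extended such bounds to constraints with real stable generating polynomials. Upper bounds in terms of the Bethe approximation are well understood for permanents [10,11].

General intervals fall outside this theory. For an agent that may perform at most two of $d\ge3$ tasks, the polynomial $1+ds+\binom d2s^2$ already has nonreal roots. The method of Brändén, Leake, and Pak [12] does apply after a slack row and column are added. It loses roughly $1+\ln b$ for each task or agent with largest load $b$, which is not sharp.

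This paper has three aims:

- To prove a Bethe lower bound on the partition function for arbitrary load intervals and a prescribed number of pairs;
- To deduce a bound on $\mathcal E$, and to construct costs showing that it is asymptotically exact for bounded loads;
- To show that the Bethe free energy reduces the error to a constant per task or agent, independently of the loads.

Several tools are borrowed. The reduction of a Bethe bound to a correlation inequality comes from [8,9]. We prove that inequality with the recursion behind the coupling of Chen and Gu [13], which is in the spirit of Feder and Mihail [14]. The constraint on $k$ is handled with Lorentzian polynomials [15], as in [12]. The upper bound uses entropy in a random order, as in [10,16].

Section 2 fixes the notation. Sections 3 to 5 state the results, and Section 6 applies them. The longer proofs are in the appendices.

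## 2. The Multi-Assignment Problem at Finite Temperature

Let $S_1$ and $S_2$ be the sets of tasks and agents, $V=S_1\cup S_2$, and $E=S_1\times S_2$. For $v\in V$, let $E_v$ be the set of pairs containing $v$, and let $d_v=|E_v|$. The allowed loads of $v$ form an interval $I_v=\{a_v,\dots,b_v\}\subseteq\{0,\dots,d_v\}$. We write $m_v(X)=\sum_{e\in E_v}X_e$ and

$$\mathcal U=\Big\{X\in[0,1]^E:\ a_v\le m_v(X)\le b_v\ \text{for all } v,\quad \sum_eX_e=k\Big\}.$$

The assignment matrices are the 0/1 points of $\mathcal U$. We assume that there is at least one, and that $k\ge1$. Given a real cost matrix $C$, the cost of $X$ is $U(X)=\sum_eC_eX_e$.

We use $\eta(x)=-x\ln x-(1-x)\ln(1-x)$, $t^y=\prod_et_e^{y_e}$, and $|y|=\sum_e y_e$, and we identify sets with 0/1 vectors. A nonnegative sequence $f$ is *log-concave* if its support is an interval and $f(n)^2\ge f(n-1)f(n+1)$. Convolution preserves this property.

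### 2.1. Exact and Mean Field Free Energies

At inverse temperature $\beta>0$, let $w_e=\exp(-\beta C_e)$. The partition function and the free energy are defined by

$$Z=\exp(-\beta\mathcal F_\beta)=\sum_{G\in\,\mathcal U\cap\{0,1\}^E}w^G .$$

The effective free energy of [1] is given by

$$-\beta F_\beta(\lambda,\kappa)=\sum_{(i,j)\in E}\ln\big(1+w_{ij}\exp(-\beta(\lambda_i+\lambda_j+\kappa))\big)+\sum_{v}\ln\sum_{n\in I_v}\exp(\beta n\lambda_v)+\beta k\kappa ,\tag{1}$$

and $F^{MF}_\beta=\sup_{\lambda,\kappa}F_\beta$. The error we study is

$$\mathcal E=\beta\,(\mathcal F_\beta-F_\beta^{MF}).$$

Adding a constant to all costs does not change $\mathcal E$, so their signs are irrelevant.

For a nonnegative sequence $f$, let

$$\operatorname{cap}_m(f)=\inf_{s>0}\sum_nf(n)s^{n-m}.$$

By entropy duality, $\ell_I(m)=\ln\operatorname{cap}_m(\mathbf 1_I)$ is the largest entropy of a distribution on $I$ with mean $m$. Writing each logarithm in (1) as a Legendre transform and applying the minimax theorem, we get

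$$-\beta F^{MF}_\beta=\max_{X\in\mathcal U}\Psi(X),\qquad \Psi(X)=-\beta U(X)+\sum_e\eta(X_e)+\sum_v\ell_{I_v}(m_v(X)).\tag{2}$$

The maximizer $X^{MF}$ is unique. It is the matrix computed in [1] whenever the saddle point equations have a solution.

### 2.2. The Error Attached to One Task or Agent

Let $\pi_{d,m}$ be the binomial distribution with $d$ trials and mean $m$, and let $\pi_{\infty,m}$ be the Poisson distribution with mean $m$. For $I=\{a,\dots,b\}$ and $m\in[a,b]$, define

$$D_{I,d}(m)=-\ln\operatorname{cap}_m(\mathbf 1_I\,\pi_{d,m}),\qquad \Gamma_{I,d}(m)=\ell_I(m)+D_{I,d}(m).$$

We abbreviate $\Gamma_{I,\infty}$ to $\Gamma_I$. Explicitly,

$$\Gamma_I(m)=\ell_I(m)+m-m\ln m-\ln\inf_{s>0}\sum_{n\in I}\frac{s^{n-m}}{n!}.\tag{3}$$

The worst case will be governed by

$$\Lambda=\sup\Big\{\sum_{v\in V}\Gamma_{I_v}(m_v):\ m_v\in[a_v,b_v],\quad \sum_{i\in S_1}m_i=\sum_{j\in S_2}m_j=k\Big\}.\tag{4}$$

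Since $\operatorname{cap}_m(\mathbf 1_I\pi)\le(\max\pi)\operatorname{cap}_m(\mathbf 1_I)$, we have

$$\Gamma_I(m)\ \ge\ -\ln\max_n\pi_{\infty,m}(n)\ \ge\ \min(m,1).\tag{5}$$

## 3. Bounding the Partition Function from Below

For $x\in[0,1]^d$ with $a\le|x|\le b$, let

$$\sigma_I(x)=\inf_{t\in(0,\infty)^d}\ \ln\sum_{y\in\{0,1\}^d,\ |y|\in I}t^{\,y-x}.$$

This is the largest entropy of a random 0/1 vector with mean $x$ whose sum always lies in $I$. The Bethe functional of the multi-assignment problem is

$$B(X)=-\beta U(X)+\sum_v\sigma_{I_v}\big((X_e)_{e\in E_v}\big)-\sum_e\eta(X_e).$$

**Theorem 1.** *For all load intervals, all costs, all $\beta>0$, and every $X\in\mathcal U$,*

$$\ln Z\ \ge\ B(X)-1-\ln(k+1).$$

**Proof.** See Appendices A and B. □

To compare $B$ with $\Psi$, we show that an interval constraint removes the most entropy when a load is spread evenly.

**Proposition 1.** *Let $I=\{a,\dots,b\}\subseteq\{0,\dots,d\}$, let $x\in[0,1]^d$, and suppose that $m=|x|\in[a,b]$. Then*

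$$\sum_e\eta(x_e)-\sigma_I(x)\ \le\ D_{I,d}(m)\ \le\ D_{I,\infty}(m).$$

*The first inequality is an equality when all coordinates of $x$ are equal.*

**Proof.** See Appendix C. □

## 4. The Worst Case for the Saddle Point

**Theorem 2.** *For all load intervals, all costs, and all $\beta>0$,*

$$0\ \le\ \mathcal E\ \le\ \sum_v\Gamma_{I_v,d_v}\big(m_v(X^{MF})\big)+1+\ln(k+1)\ \le\ \Lambda+1+\ln(k+1).$$

**Proof.** Expanding the exponential of (1) gives positive terms indexed by a 0/1 matrix and a choice of $n_v\in I_v$ for every $v$. The terms in which the matrix has $k$ ones and loads $n_v$ add up to $Z$. Hence $\mathcal E\ge0$.

Every pair belongs to two of the sets $E_v$. Proposition 1 therefore gives

$$B(X)\ge\Psi(X)-\sum_v\Gamma_{I_v,d_v}(m_v(X)).$$

The second inequality follows from (2) and Theorem 1 at $X=X^{MF}$. The third follows from $\Gamma_{I,d}\le\Gamma_I$. □

The middle expression depends only on the mean loads, which the algorithm of [1] already computes. It thus certifies an interval containing the exact free energy. The next theorem shows how little room is left for improvement.

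**Theorem 3.** *Let $p=\max_{i\in S_1}b_i$ and $q=\max_{j\in S_2}b_j$, and assume that $pq\le k$. For every $\beta>0$,*

$$\Lambda-pq-1-\tfrac12\ln k\ \le\ \sup_C\mathcal E\ \le\ \Lambda+1+\ln(k+1).$$

*The lower bound holds even if the supremum is restricted to costs of the form $C_{ij}=c_i+c_j$.*

**Proof.** See Appendix D. □

By (5), $\Lambda\ge k/p+k/q$. When $p$ and $q$ are bounded and $k\to\infty$, the worst-case error is therefore $(1+o(1))\Lambda$. The intervals may differ from one task or agent to another.

## 5. Correcting the Free Energy

The error per task or agent is unbounded as the loads or the intervals grow. By (5), $\Gamma_I(m)\ge\frac12\ln(2\pi m)-o(1)$ for large $m$. At the midpoint of $I$ we also have $\Gamma_I\ge\ell_I=\ln|I|$. Both sources of growth disappear for the Bethe free energy

$$F^B_\beta=-\frac1\beta\max_{X\in\mathcal U}B(X).$$

**Theorem 4.** *For all load intervals, all costs, and all $\beta>0$, the function $B$ is concave on $\mathcal U$. If $\overline G$ is the exact Gibbs mean, then $\ln Z\le B(\overline G)+N_1+N_2$. Consequently,*

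$$-1-\ln(k+1)\ \le\ \beta\,(F^B_\beta-\mathcal F_\beta)\ \le\ N_1+N_2 .$$

**Proof.** See Appendix E. □

The corrected problem is still a concave maximization, although in $N_1N_2$ variables. For perfect matchings, concavity is due to Vontobel [17]. In that case the optimal upper bound is $\frac{\ln2}{4}(N_1+N_2)$, attained in the limit of disjoint $2\times2$ blocks [10]. The linear order in Theorem 4 is therefore necessary.

## 6. Examples

*A problem with two feasible assignments.* Take one task with load 1 and two agents with loads in $\{0,1\}$, at costs $0$ and $\delta$. The second agent has Gibbs probability $1/(1+\exp(\beta\delta))$. Formula (2) maximizes $4\eta(x)-\beta\delta x$ and gives $1/(1+\exp(\beta\delta/4))$. Thus $X^{MF}\ne\overline G$ whenever $\delta\ne0$.

*Constant costs.* Let $N_1=N_2=N$, let all intervals equal $I=\{a,\dots,b\}$, and let $m=k/N$. If $C$ is constant, then $X^{MF}$ and $\overline G$ are the same constant matrix, by symmetry. When $b^2\le k$, Theorem 2 and the last paragraph of Appendix D give

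$$\mathcal E=2N\,\Gamma_I(m)+O\big(b^2+\ln(k+1)\big).$$

Table 1 lists some values. For the fourth line, the method of [12] gives the upper bound $\ln(27/4)\approx1.910$.

**Table 1.** Limiting error per task or agent for constant costs.

| Allowed loads $I$ | Mean load | $\Gamma_I$ |
|---|---|---|
| $\{1\}$ | $1$ | $1$ |
| $\{b\}$ | $b$ | $\ln b!+b-b\ln b$ |
| $\{0,1\}$ | $m$ | $m-m\ln m$ |
| $\{0,1,2\}$ | $1$ | $1+\ln3-\ln(1+\sqrt2)\approx1.217$ |
| $\{1,2,3\}$ | $2$ | $2+\ln\frac34-\ln\big(\frac12+\sqrt{2/3}\big)\approx1.437$ |

Without any restriction on $b$, Theorem 4 and the equality case of Proposition 1 still give $\mathcal E\ge2N\,\Gamma_{I,N}(m)-2N$.

*Regular graphs.* Consider a simple $d$-regular bipartite graph with $N$ vertices on each side. Let $I=\{a,\dots,b\}\subseteq\{0,\dots,d\}$ and $m=k/N\in[a,b]$. Give cost $0$ to the edges, let the other costs tend to infinity, and take $X=m/d$ on the edges and $0$ elsewhere. By Theorem 1 and Proposition 1, the number of spanning subgraphs with $k$ edges and all degrees in $I$ is at least

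$$\frac{\exp(N\omega-1)}{k+1},\qquad \omega=d\,\eta(m/d)-2D_{I,d}(m).$$

For fixed $d$, the exponent $\omega$ is optimal. In a uniformly random pairing of the $Nd$ half-edges on each side, the expected number of these subgraphs is

$$\binom{Nd}{k}^{-1}\Big([s^k]\Big(\sum_{n\in I}\tbinom dn s^n\Big)^{N}\Big)^2\le(Nd+1)\exp(N\omega),$$

and the pairing is simple with probability bounded away from zero as $N\to\infty$. The cases $I=\{1\}$ and $I=\{0,1\}$ recover the exponents in Schrijver's theorem [4] and in the asymptotic lower matching theorem [5,6].

## 7. Conclusions

When $pq\le k$, the worst-case error of the saddle point free energy is given by (4), up to $pq+O(\ln(k+1))$. Each task or agent contributes two terms. The term $\ell_I$ is the entropy that the saddle point gives to a load, although the load is already determined by the matrix. The term $D_{I,\infty}$ is the entropy it retains by enforcing the interval only on average. The Bethe functional corrects both and leaves an error that is linear in $N_1+N_2$ for all loads.

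Two questions remain open. We have not determined the linear term of the worst-case error for large loads. We also do not know whether the constant $1$ in the upper bound of Theorem 4 can be lowered to the value $\frac14\ln2$ known for permanents.

## Appendix A. A Correlation Inequality for Log-Concave Load Weights

**Lemma A1.** *Let $A\subseteq E$, and let $f_v:\mathbb Z\to[0,\infty)$ be log-concave with finite nonempty support for each $v\in V$. Fix $i\in S_1$ and $j\in S_2$. For $\alpha,\gamma\in\{0,1\}$, let*

$$z_{\alpha\gamma}=\sum_{G\subseteq A}w^G\,f_i(m_i(G)+\alpha)\,f_j(m_j(G)+\gamma)\prod_{v\ne i,j}f_v(m_v(G)).$$

*Then $z_{00}z_{11}\ge z_{10}z_{01}$.*

**Proof.** The sequences $n\mapsto\max_lf_v(l)\varepsilon^{|n-l|}$ are positive and log-concave, and they tend to $f_v$ as $\varepsilon\to0$. We may therefore assume that every $f_v$ is positive.

View each pair of $A$ as a ball. It goes to its task, with weight $w_e$, if it belongs to $G$, and to its agent, with weight $1$, otherwise. Set $g_v=f_v$ on $S_1$ and $g_v(n)=f_v(m_v(A)-n)$ on $S_2$. The ratios $r_v(n)=g_v(n+1)/g_v(n)$ are nonincreasing.

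Given initial contents $\zeta\in\mathbb Z^V$, let $n_v$ be $\zeta_v$ plus the number of balls at $v$. Weight each placement by $w^G\prod_vg_v(n_v)$. Let $Y(\zeta)$ be the total weight and $\mathbb E_\zeta$ the associated expectation. With $\delta_u$ denoting a unit vector, we claim that

$$\mathbb E_{\zeta+\delta_u}\,\varphi(n)\ \ge\ \mathbb E_\zeta\,\varphi(n)\tag{A1}$$

for all $\zeta$, all $u\in V$, and all coordinatewise nondecreasing $\varphi$.

We use induction on $|A|$. If no pair of $A$ contains $u$, the placement has the same distribution on both sides, and (A1) is clear.

Otherwise, passing from $\zeta$ to $\zeta+\delta_u$ reweights the placements by a nonincreasing function of the number of balls at $u$. The mean of this number cannot increase. Hence some ball $e$, with ends $u$ and $u'$, goes to $u$ with probabilities $\theta$ under $\zeta$ and $\theta'$ under $\zeta+\delta_u$ that satisfy $\theta'\le\theta$.

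Let $J(\chi)$ be the expectation of $\varphi(n)$ for the ball set $A\setminus\{e\}$ with initial contents $\zeta+\chi$. Conditioning on the position of $e$, the left side of (A1) minus the right side equals

$$\theta'\big[J(2\delta_u)-J(\delta_u)\big]+(\theta-\theta')\big[J(\delta_u+\delta_{u'})-J(\delta_u)\big]+(1-\theta)\big[J(\delta_u+\delta_{u'})-J(\delta_{u'})\big].$$

Each bracket is nonnegative by induction. This proves (A1).

Now $Y(\zeta+\delta_j)/Y(\zeta)=\mathbb E_\zeta\, r_j(n_j)$. Applying (A1) with $u=i$ and $\varphi=-r_j(n_j)$ gives

$$Y(\zeta+\delta_i+\delta_j)\,Y(\zeta)\le Y(\zeta+\delta_i)\,Y(\zeta+\delta_j).$$

Since $z_{\alpha\gamma}=Y(\alpha\delta_i-\gamma\delta_j)$, the choice $\zeta=-\delta_j$ finishes the proof. □

## Appendix B. Proof of Theorem 1: The Bethe Lower Bound

Let $Z^{(l)}$ be the partition function with the same load intervals and exactly $l$ pairs, so that $Z=Z^{(k)}$.

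### Appendix B.1. Joining the Pairs One at a Time

For $A\subseteq E$, cut each pair $e=(i,j)\notin A$ into two halves that are selected separately, with positive weights $t_{i,e}$ and $t_{j,e}$. The resulting partition function, without a constraint on the number of pairs, is

$$Z_A(t)=\sum_{G\subseteq A}w^G\prod_v\ \sum_{y\subseteq E_v\setminus A}t_v^{\,y}\,\mathbf 1_{I_v}\big(m_v(G)+|y|\big).$$

Define

$$K_A=\inf_t\ Z_A(t)\prod_{e=(i,j)\notin A}(t_{i,e}t_{j,e})^{-X_e}.$$

Then $\ln K_\emptyset=\sum_v\sigma_{I_v}((X_e)_{e\in E_v})$ and $K_E=\sum_lZ^{(l)}$.

Fix $e=(i,j)\notin A$, and fix all weights other than $t=t_{i,e}$ and $t'=t_{j,e}$. Summing over the other halves at $v$ convolves $\mathbf 1_{I_v}$ with two-term sequences, and so produces a log-concave function $f_v$. In the notation of Lemma A1,

$$Z_A=z_{00}+z_{10}t+z_{01}t'+z_{11}tt',\qquad Z_{A\cup\{e\}}=z_{00}+w_ez_{11}.$$

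With $x=X_e$ and the convention $0^0=1$, we claim that

$$\inf_{t,t'}\frac{Z_A}{(tt')^x}\ \le\ \exp(2\eta(x))\,z_{00}^{1-x}z_{11}^x\ \le\ \exp(\eta(x))\,w_e^{-x}\,Z_{A\cup\{e\}}.\tag{A2}$$

The second inequality is the weighted arithmetic–geometric mean inequality.

For the first, suppose that $z_{00},z_{11}>0$. By Lemma A1, we can increase $z_{10}$ and $z_{01}$ until their product is $z_{00}z_{11}$. The polynomial then factors as $z_{00}(1+ct)(1+c't')$ with $cc'=z_{11}/z_{00}$. The inequality follows from $\inf_t(1+ct)t^{-x}=c^x\exp(\eta(x))$. If $z_{00}z_{11}=0$, add $\varepsilon$ to both coefficients and let $\varepsilon\to0$.

Taking the infimum over the remaining weights in (A2) gives $K_{A\cup\{e\}}\ge w_e^{X_e}\exp(-\eta(X_e))K_A$. Once all pairs are joined, we obtain $\sum_lZ^{(l)}\ge\exp B(X)$. The same argument with weights $sw_e$ yields

$$\sum_lZ^{(l)}s^{\,l-k}\ \ge\ \exp B(X)\qquad\text{for all }s>0.\tag{A3}$$

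### Appendix B.2. Fixing the Number of Pairs

A homogeneous polynomial $\sum c_\alpha x^\alpha$ is *denormalized Lorentzian* if $\sum c_\alpha x^\alpha/\alpha!$ is Lorentzian. We use three facts from [15]:

1. A bivariate homogeneous polynomial with log-concave coefficients belongs to this class (Example 2.26).
2. The class is closed under products (Corollary 3.8).
3. For a polynomial in the class, each sequence $l\mapsto c_{\alpha+l(\delta_u-\delta_v)}$ is log-concave (Proposition 4.4 and M-convexity of the support).

By the first two facts, the class contains

$$\prod_{(i,j)\in E}(w_{ij}x_i+y_j)\ \prod_{i\in S_1}\Big(\sum_{n\in I_i}\rho^n x_i^{N_2-n}\Big)\prod_{j\in S_2}\Big(\sum_{n\in I_j}y_j^n\tau^{N_1-n}\Big).$$

The coefficient of $\rho^l\tau^{N_1N_2-l}\prod_ix_i^{N_2}\prod_jy_j^{N_1}$ is $Z^{(l)}$. By the third fact, $l\mapsto Z^{(l)}$ is log-concave.

Since $Z^{(k)}>0$, there is $\theta>0$ such that $Z^{(l)}\le Z\theta^{l-k}$ for all $l$. Choosing $s\theta=k/(k+1)$ in (A3) gives

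$$\exp B(X)\le Z\sum_{l\ge0}\Big(\frac k{k+1}\Big)^{l-k}=Z\,(k+1)\Big(1+\frac1k\Big)^k .$$

Theorem 1 follows by taking logarithms. □

## Appendix C. Proof of Proposition 1: Comparison with Binomial and Poisson Loads

If $m\in\{0,d\}$, the first two expressions in the proposition vanish and the third is nonnegative. We assume from now on that $0<m<d$.

**Lemma A2.** *Let $\pi$ be $\pi_{d,m}$ or $\pi_{\infty,m}$. Let $f$ have support $\{0,\dots,d\}$, and suppose that $f/\pi$ is log-concave on the support of $\pi$. Then*

$$\operatorname{cap}_m(\mathbf 1_If)\ \ge\ \operatorname{cap}_m(\mathbf 1_I\pi)\,\operatorname{cap}_m(f).$$

**Proof.** Let $\psi(n)$ be the distance from $n$ to $I$, which is a convex function. For $g\in\{f,\pi\}$ and $\tau\ge0$, set

$$L_g(\tau)=\ln\operatorname{cap}_m\big(g\exp(-\tau\psi)\big).$$

The infimum is attained at the unique $s$ for which the distribution $\rho_g(n)\propto g(n)\exp(-\tau\psi(n))s^n$ has mean $m$. This distribution has positive variance, so $s$ depends smoothly on $\tau$. Therefore $L_g'(\tau)=-\sum_n\rho_g(n)\psi(n)$.

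We compare the two derivatives by the classical crossing argument [18]. The ratio $\rho_f/\rho_\pi$ is log-concave, so the set on which $\rho_f>\rho_\pi$ is a finite interval. If it is empty, the two distributions coincide. Otherwise, convexity provides an affine function $\psi_0$ with $\psi\le\psi_0$ on this interval and $\psi\ge\psi_0$ outside it. The distributions have the same mass and the same mean, so

$$\sum_n(\rho_f-\rho_\pi)\psi=\sum_n(\rho_f-\rho_\pi)(\psi-\psi_0)\le0 .$$

Hence $L_f(\tau)-L_f(0)\ge L_\pi(\tau)-L_\pi(0)$. By Jensen's inequality, $L_\pi(0)=0$. As $\tau\to\infty$, $L_g(\tau)$ decreases to $\ln\operatorname{cap}_m(\mathbf 1_Ig)$, because the infima over $\tau$ and $s$ commute. □

Fix $t\in(0,\infty)^d$ and let $f(n)=\sum_{|y|=n}t^y$. By Newton's inequalities, $f/\pi_{d,m}$ is log-concave. Moreover,

$$\operatorname{cap}_m(f)=\inf_s\prod_e\frac{1+st_e}{s^{x_e}}\ \ge\ t^x\exp\Big(\sum_e\eta(x_e)\Big).$$

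Lemma A2 therefore gives

$$\sum_{|y|\in I}t^{y-x}\ \ge\ t^{-x}\operatorname{cap}_m(\mathbf 1_If)\ \ge\ \exp\Big(\sum_e\eta(x_e)-D_{I,d}(m)\Big).$$

Taking the infimum over $t$ proves the first inequality. If $x$ is constant, restricting to constant $t$ gives $\sigma_I(x)\le d\,\eta(m/d)-D_{I,d}(m)$, so equality holds.

The second inequality is Lemma A2 with $f=\pi_{d,m}$ and $\pi=\pi_{\infty,m}$. Their ratio is a geometric sequence divided by $(d-n)!$, which is log-concave, and $\operatorname{cap}_m(\pi_{d,m})=1$. □

## Appendix D. Proof of Theorem 3: Costs That Approach the Bound

The upper bound is Theorem 2. For the lower bound, fix loads $(m_v)$ that are admissible in (4), and fix positive numbers $(s_v)$. Define the costs by

$$w_{ij}=s_is_j/k .$$

These costs have the stated additive form.

We first bound $Z$ from above. Given integer loads $(n_v)$ with total $k$ on each side, attach $n_v$ half-edges to each $v$. Every 0/1 matrix with these loads arises from exactly $\prod_vn_v!$ of the $k!$ pairings between the two sides. Using $\ln k!\le k\ln k-k+1+\frac12\ln k$, we find

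$$\ln Z\ \le\ -k+1+\tfrac12\ln k+\sum_v\ln\sum_{n\in I_v}\frac{s_v^n}{n!}.\tag{A4}$$

Next we bound (2) from below. Since $pq\le k$, the matrix $X_{ij}=m_im_j/k$ belongs to $\mathcal U$. It has loads $m_v$ and satisfies

$$\sum_eX_e^2=\frac1{k^2}\Big(\sum_im_i^2\Big)\Big(\sum_jm_j^2\Big)\le pq .$$

The inequality $\eta(x)\ge-x\ln x+x-x^2$ now gives

$$-\beta F_\beta^{MF}\ \ge\ \Psi(X)\ \ge\ k-pq+\sum_v\big(m_v\ln s_v-m_v\ln m_v+\ell_{I_v}(m_v)\big).\tag{A5}$$

Subtracting (A4) from (A5) and using $\sum_vm_v=2k$, we obtain

$$\mathcal E\ \ge\ \sum_v\Big(\ell_{I_v}(m_v)+m_v-m_v\ln m_v-\ln\sum_{n\in I_v}\frac{s_v^{\,n-m_v}}{n!}\Big)-pq-1-\tfrac12\ln k .$$

By (3), the supremum over $s_v$ of the summand for $v$ is $\Gamma_{I_v}(m_v)$. Taking the supremum over $(m_v)$ proves the theorem. □

If the intervals and the $m_v$ are constant on each side, the $s_v$ can also be chosen constant on each side. The costs are then constant, and $\mathcal E$ does not depend on their common value. Thus constant costs satisfy $\mathcal E\ge\sum_v\Gamma_{I_v}(m_v)-pq-1-\frac12\ln k$.

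## Appendix E. Proof of Theorem 4: Accuracy and Concavity of the Bethe Functional

### Appendix E.1. A Bound on the Decay of a Maximum

Fix an interval $I$, a vector $t\in(0,\infty)^d$, and $s>0$. Let $\xi_e$ be independent Bernoulli variables with means $\theta_e=st_e/(1+st_e)$, and let $f(n)=s^{-n}\mathbf 1_I(n)$. For $T\subseteq[d]=\{1,\dots,d\}$ and $j\in\mathbb Z$, define

$$\Phi_T(j)=\mathbb E\,f\Big(j+\sum_{e\in T}\xi_e\Big)=\frac{s^{-j}\,W_T(j)}{\prod_{e\in T}(1+st_e)},\qquad W_T(j)=\sum_{y\subseteq T}t^y\,\mathbf 1_I(j+|y|).$$

Both sequences are log-concave with finite support. Let $M(T)=\max_j\Phi_T(j)$.

**Lemma A3.** *For every $T$, $\ \sum_{e\in T}\ln\big(M(T\setminus e)/M(T)\big)\le1$.*

**Proof.** Let $j$ be a mode of $\Phi_T$. For every $l$,

$$\Phi_T(l)=(1-\theta_e)\Phi_{T\setminus e}(l)+\theta_e\Phi_{T\setminus e}(l+1).$$

It follows that $\Phi_{T\setminus e}$ has a mode in $\{j,j+1\}$. Indeed, if all its modes were to the right of this set, log-concavity would give $\Phi_T(j+1)>\Phi_T(j)$, and the other side is symmetric. The sum to be bounded is therefore $\sum_e\ln\max(\alpha_e,\gamma_e)$, where

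$$\alpha_e=\frac{\Phi_{T\setminus e}(j)}{\Phi_T(j)},\qquad\gamma_e=\frac{\Phi_{T\setminus e}(j+1)}{\Phi_T(j)}.$$

We may assume that $T$ is nonempty.

*Case 1: $\alpha_e\ge\gamma_e$ for all $e$.* Then $\Phi_T(j-1)>0$. Let $n=\sum_{e\in T}\xi_e$, and let $P$ be its distribution. We have

$$\sum_e\ln\alpha_e\le\sum_e(\alpha_e-1)=\sum_e\theta_e(\alpha_e-\gamma_e)=\frac{\mathbb E[nf(j-1+n)]-\mathbb E[nf(j+n)]}{\Phi_T(j)}.\tag{A6}$$

Since $P$ is log-concave, the weights $f(l)P(l-j+1)$ have a nonincreasing likelihood ratio with respect to the weights $f(l)P(l-j)$. Comparing the means of $l-j+1$ under these two weightings gives

$$\frac{\mathbb E[nf(j-1+n)]}{\Phi_T(j-1)}\le1+\frac{\mathbb E[nf(j+n)]}{\Phi_T(j)}.$$

As $\Phi_T(j-1)\le\Phi_T(j)$, the right side of (A6) is at most 1.

*Case 2: $\gamma_e\ge\alpha_e$ for all $e$.* Replace each $\xi_e$ with $1-\xi_e$, reflect $f$, and argue as in Case 1.

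*General case.* If $\Phi_T(j+1)=0$, all $\gamma_e$ vanish and Case 1 applies. If $\Phi_T(j-1)=0$, all $\alpha_e$ vanish and Case 2 applies. Otherwise we vary $s$. The point $j$ is a mode exactly when

$$W_T(j+1)/W_T(j)\ \le\ s\ \le\ W_T(j)/W_T(j-1).$$

Let $\mu_e$ be the probability that $y_e=1$ under the weights $t^y\mathbf 1_I(j+|y|)$, $y\subseteq T$. It does not depend on $s$, and

$$\alpha_e=(1-\mu_e)(1+st_e),\qquad\gamma_e=\mu_e\big(1+1/(st_e)\big).$$

Thus $\sum_e\ln\max(\alpha_e,\gamma_e)$ is convex in $\ln s$, and it suffices to consider the two endpoints.

At the upper endpoint, both $j-1$ and $j$ are modes of $\Phi_T$. Each $\Phi_{T\setminus e}$ then has a mode in $\{j-1,j\}$ and a mode in $\{j,j+1\}$. Its modes form an interval, so $j$ is one of them, and Case 1 applies. At the lower endpoint, Case 2 applies in the same way. □

### Appendix E.2. The Entropy Contributed by One Task or Agent

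Choose $u$ uniformly in $[0,1]$. Given $u$, put each element of $[d]$ in $T$ independently with probability $u$, and let $R=[d]\setminus T$. We write $H$ for Shannon entropy.

**Lemma A4.** *Let $Y$ be a random vector in $\{0,1\}^d$ with mean $x$ and with $|Y|\in I$ almost surely. Then*

$$\mathbb E_T\,H(Y_T\mid Y_R)\ \le\ \sigma_I(x)-\tfrac12\sum_e\eta(x_e)+1 .$$

**Proof.** Fix $t$, and let $\nu(y)=t^y\mathbf 1_I(|y|)/W_{[d]}(0)$. Since $W_{[d]}$ is log-concave and positive at $0$, we can choose $s$ so that $0$ is a mode of $\Phi_{[d]}$. The marginal of $\nu$ on $R$ then satisfies

$$\nu_R(y_R)=\Pr(\xi_R=y_R)\,\frac{\Phi_T(|y_R|)}{\Phi_{[d]}(0)}\ \le\ \Pr(\xi_R=y_R)\,\frac{M(T)}{M([d])}.$$

Cross-entropy is at least entropy. We apply this first to the conditional distribution of $Y_T$ and then to each coordinate in $R$:

$$\begin{aligned}H(Y_T\mid Y_R)&\le-\mathbb E\ln\nu(Y)+\mathbb E\ln\nu_R(Y_R)\\&\le\ln\frac{W_{[d]}(0)}{t^x}-\sum_{e\in R}\eta(x_e)+\ln\frac{M(T)}{M([d])}.\end{aligned}\tag{A7}$$

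Let $L(u)=\mathbb E[\ln M(T)\mid u]$, a polynomial in $u$. Differentiating and applying Lemma A3 gives

$$-uL'(u)=\mathbb E\Big[\sum_{e\in T}\ln\frac{M(T\setminus e)}{M(T)}\ \Big|\ u\Big]\le1 .$$

Hence $L(u)-L(1)\le\ln(1/u)$, and the last term of (A7) has mean at most $\int_0^1\ln(1/u)\,du=1$. Each $e$ lies in $R$ with probability $1/2$. Averaging (A7) and taking the infimum over $t$ proves the lemma. □

Let $G$ follow the Gibbs distribution, so that $\ln Z=-\beta U(\overline G)+H(G)$. Order $V$ by independent uniform labels. Let $T_v$ and $R_v$ be the pairs joining $v$ to later and to earlier elements, respectively. The sets $T_v$ partition $E$, and the chain rule gives

$$H(G)\le\sum_vH(G_{T_v}\mid G_{R_v}).$$

The pairs in $E_v$ have distinct other ends, so $T_v$ is distributed as in Lemma A4. Averaging over the order gives $\ln Z\le B(\overline G)+N_1+N_2$. Together with Theorem 1, this proves both bounds on $F^B_\beta$.

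### Appendix E.3. Concavity

It suffices to show that $\sigma_I(x)-\frac12\sum_e\eta(x_e)$ is concave. We may assume that its domain is not a single point and, by continuity, work in the relative interior.

There, the maximum entropy distribution is proportional to $t^y\mathbf 1_I(|y|)$ for some positive $t$. Let $\Sigma$ be its covariance matrix, and let $\Delta=\operatorname{diag}(x_e(1-x_e))$ be the diagonal part of $\Sigma$.

The off-diagonal entry $\Sigma_{ee'}$ has the sign of $W(0)W(2)-W(1)^2$ with $W=W_{[d]\setminus\{e,e'\}}$, and so is nonpositive. The row sums $\operatorname{Cov}(y_e,|y|)$ are nonnegative, because Newton's inequalities make $\Pr(y_e=1\mid|y|=n)$ nondecreasing in $n$. Hence $2\Delta-\Sigma$ is diagonally dominant, and $\Sigma\preceq2\Delta$.

By Legendre duality, the second derivative of $-\sigma_I$ in a direction $g$ tangent to the domain is

$$\sup_z\big(2z^{T}g-z^{T}\Sigma z\big)\ \ge\ \sup_z\big(2z^{T}g-2z^{T}\Delta z\big)=\tfrac12\,g^{T}\Delta^{-1}g .$$

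The right side is the second derivative of $-\frac12\sum_e\eta(x_e)$ in the same direction. This completes the proof of Theorem 4. □

## References

1. Koehl, P.; Orland, H. A general statistical physics framework for assignment problems. *Algorithms* **2024**, *17*, 212.
2. Barvinok, A. On the number of matrices and a random matrix with prescribed row and column sums and 0–1 entries. *Adv. Math.* **2010**, *224*, 316–339.
3. Gurvits, L. Boolean matrices with prescribed row/column sums and stable homogeneous polynomials: Combinatorial and algorithmic applications. *Inf. Comput.* **2015**, *240*, 42–55.
4. Schrijver, A. Counting 1-factors in regular bipartite graphs. *J. Comb. Theory Ser. B* **1998**, *72*, 122–135.
5. Gurvits, L. Unleashing the power of Schrijver's permanental inequality with the help of the Bethe approximation. *arXiv* **2011**, arXiv:1106.2844.
6. Csikvári, P. Lower matching conjecture, and a new proof of Schrijver's and Gurvits's theorems. *J. Eur. Math. Soc.* **2017**, *19*, 1811–1844.
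7. Lelarge, M. Counting matchings in irregular bipartite graphs and random lifts. In *Proceedings of SODA*, 2017.
8. Anari, N.; Oveis Gharan, S. A generalization of permanent inequalities and applications in counting and optimization. In *Proceedings of STOC*, 2017.
9. Straszak, D.; Vishnoi, N.K. Belief propagation, Bethe approximation and polynomials. *IEEE Trans. Inf. Theory* **2019**, *65*, 4353–4363.
10. Anari, N.; Rezaei, A. A tight analysis of Bethe approximation for permanent. In *Proceedings of FOCS*, 2019.
11. Narang, I.; Perkins, W. Structural corrections to the Bethe approximation of the permanent. *arXiv* **2026**, arXiv:2608.31061.
12. Brändén, P.; Leake, J.; Pak, I. Lower bounds for contingency tables via Lorentzian polynomials. *Isr. J. Math.* **2023**, *253*, 43–90.
13. Chen, Z.; Gu, Y. Fast sampling of $b$-matchings and $b$-edge covers. In *Proceedings of SODA*, 2024.
14. Feder, T.; Mihail, M. Balanced matroids. In *Proceedings of STOC*, 1992.
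15. Brändén, P.; Huh, J. Lorentzian polynomials. *Ann. Math.* **2020**, *192*, 821–891.
16. Radhakrishnan, J. An entropy proof of Bregman's theorem. *J. Comb. Theory Ser. A* **1997**, *77*, 161–164.
17. Vontobel, P.O. The Bethe permanent of a nonnegative matrix. *IEEE Trans. Inf. Theory* **2013**, *59*, 1866–1901.
18. Karlin, S.; Novikoff, A. Generalized convex inequalities. *Pac. J. Math.* **1963**, *13*, 1251–1279.
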